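# On the Global Convergence of Layer-wise Preconditioning in Linear Representation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang et al. (2025) proved that a stylized KFAC iteration learns a linear representation at a condition-number-free rate. Their guarantee holds in a basin that shrinks with the condition numbers of the covariates and of the output layer, and its error floor is that of a single batch. We remove both restrictions for the same algorithm. For any constant step size, and with a batch size of the same order, the iteration converges from *every* initialization, including one orthogonal to the target, after a polylogarithmic number of steps. The error floor improves by the square root of the step size. With decaying steps, the last iterate attains the minimax rate in the total number of samples. The main tool is an anti-concentration bound for a determinant, whose loss depends only on the number of directions not yet learned.

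## 1 Introduction

Linear representation learning is a simple model in which the benefit of layer-wise preconditioning can be proved. One observes $y=F_\star G_\star x+\text{noise}$, with $x\sim\mathsf N(0,\Sigma)$ in $\mathbb R^{d_x}$, and seeks the $k$-dimensional row space of $G_\star$. Gradient descent slows down when $F_\star$ or $\Sigma$ is ill-conditioned.

Zhang et al. (2025, Theorem 3.6) showed that a variant of KFAC (Martens and Grosse, 2015) avoids this slowdown. Let $\bar\sigma$ be the noise-to-signal ratio defined in Section 2, and suppose that the current iterate and the batch size satisfy

$$\operatorname{dist}(G,G_\star)\le \frac{0.01}{\kappa(\Sigma)\kappa(F_\star)},\qquad n\gtrsim(1+\bar\sigma^2)\big(d_x+\log(1/\delta)\big).$$

Their theorem states that, with probability $1-\delta$, one step of size $\eta$ gives

$$\operatorname{dist}(G_+,G_\star)\le(1-0.9\eta)\operatorname{dist}(G,G_\star)+O(1)\,\eta\bar\sigma\sqrt{\frac{d_x+\log(1/\delta)}n}.\tag{1}$$

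The condition numbers have left the rate, but they remain in the initialization requirement. This leaves a basic question open:

> *Does KFAC find the features, or does it only refine features that are already nearly correct?*

In addition, iterating (1) gives an error floor of order $\bar\sigma\sqrt{d_x/n}$, whatever the step sizes and the number of batches. So we also ask:

> *Does KFAC make statistically efficient use of all the data it sees?*

We answer both questions affirmatively, without changing the update.

**Contributions.**

- **Every initialization works.** For a constant step size, linear convergence sets in after $O(\log n\log 2k+\log(1/\delta))$ steps. Neither this time nor the batch size carries a condition-number factor (Theorem 3.1). The standard noisy power method argument would cost an extra factor $k^2$ in the batch size, even from a random start.
- **The noise averages out.** The floor improves from $\bar\sigma\sqrt{d_x/n}$ to $\bar\sigma\sqrt{\eta d_x/n}$. With decaying steps it becomes $\bar\sigma\sqrt{d_x/n_{\rm tot}}$, where $n_{\rm tot}$ counts all samples (Corollary 3.2).
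- **Lower bounds.** The last rate is minimax optimal, and a logarithmic initial phase is unavoidable for this algorithm (Proposition 3.3).

To our knowledge, earlier global guarantees for related methods need noiseless observations, rank one, or a sample size with additional condition-number or rank factors. Appendix A gives the comparison.

**Notation.** We write $\|\cdot\|$ for the operator norm, $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, $\kappa$ for the condition number, and $\dagger$ for the pseudoinverse. The letter $K$ denotes universal constants that may change between occurrences, and $\lesssim$ hides such constants. A subscript $+$ marks the next iterate.

## 2 The Kronecker-Factored Update

The samples are independent copies of

$$x\sim\mathsf N(0,\Sigma),\qquad y=F_\star G_\star x+e,\qquad e\sim \mathsf N(0,\Sigma_e),$$

where $\Sigma\succ0$ and $e$ is independent of $x$. The matrix $G_\star\in\mathbb R^{k\times d_x}$ has orthonormal rows, and $F_\star\in\mathbb R^{d_y\times k}$ has rank $k$. The noise covariance may be singular or zero. Set

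$$\sigma^2=\|\Sigma_e\|,\qquad \lambda=\sigma_k(F_\star G_\star\Sigma^{1/2}),\qquad \rho=\frac\sigma\lambda\ \le\ \bar\sigma=\frac{\sigma}{\sigma_{\min}(F_\star)\sqrt{\lambda_{\min}(\Sigma)}}.$$

Each step uses two fresh batches $(X,Y)$ and $(X',Y')$ of size $n$, with samples as rows. On the first batch, fit the head by least squares:

$$F=Y^\top Z(Z^\top Z)^{-1},\qquad Z=XG^\top.$$

On the second, precondition the gradient of the squared loss on both sides:

$$\bar G_+=G-\eta(F^\top F)^{-1}\nabla_G\widehat{\mathcal L}(F,G)\,\big(X'^\top X'/n\big)^{-1}=(1-\eta)G+\eta F^\dagger\widehat W,\tag{2}$$

where $\widehat W=Y'^\top X'(X'^\top X')^{-1}$. Finally, orthonormalize the rows to obtain $G_+$. This is exactly the iteration in (1).

The distance $\operatorname{dist}(G,G_\star)$ is the sine of the largest principal angle between the row spaces. We write $\operatorname{dist}_\Sigma(G,G_\star)$ for the same quantity computed from $G\Sigma^{1/2}$ and $G_\star\Sigma^{1/2}$.

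## 3 Feature Learning from an Arbitrary Initialization

### 3.1 Global Convergence

Given step sizes $\eta_s$ and a time $t_0$, define bias and variance factors by $\pi_{t_0}=1$, $v_{t_0}=0$, and

$$\pi_{s+1}=(1-0.9\eta_s)\pi_s,\qquad v_{s+1}=(1-0.9\eta_s)^2v_s+\eta_s^2 .$$

**Theorem 3.1.** *There is a universal constant $K$ with the following property. Fix $\eta\in(0,1]$, $\delta\in(0,1/2)$, and any row-orthonormal $G_0$. Put*

$$t_0=\big\lceil K\big(\log n\,\log 2k+\log(1/\delta)+1/\eta\big)\big\rceil .$$

*Run (2) with $\eta_s=\eta$ for $s<t_0$, and with any deterministic $\eta_s\in(0,1]$ afterwards. Suppose $t\ge t_0$ and*

$$n\ge K(1+\rho^2)\Big(d_x+\frac{d_y+\log(t/\delta)}{\eta}\Big).\tag{3}$$

*Write $r_t=\sqrt{v_t(d_x+\log(1/\delta))/n}$. Then, with probability at least $1-\delta$,*

$$\begin{aligned}
\operatorname{dist}(G_t,G_\star)&\le\sqrt{\kappa(\Sigma)}\,\pi_t+K\bar\sigma r_t,\\
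\operatorname{dist}_\Sigma(G_t,G_\star)&\le\pi_t+K\rho\, r_t,\\
\min_F\|(FG_t-F_\star G_\star)\Sigma^{1/2}\|&\le\|F_\star G_\star\Sigma^{1/2}\|\,\pi_t+K\sigma r_t .
\end{aligned}$$

*If $\operatorname{dist}_\Sigma(G_0,G_\star)\le1/\sqrt2$, one may take $t_0=\lceil K/\eta\rceil$ and delete the factor $1/\eta$ from (3).*

For a fixed step size we have $v_t\le2\eta$, so the first bound gives

$$\operatorname{dist}(G_t,G_\star)\le\sqrt{\kappa(\Sigma)}\,(1-0.9\eta)^{t-t_0}+K\bar\sigma\sqrt{\frac{\eta\,(d_x+\log(1/\delta))}{n}}.$$

To compare batch sizes, note that the proof of (1) also uses $n\gtrsim\bar\sigma^2d_y$ (Zhang et al., 2025, Lemma B.5), and that iterating (1) for $t$ steps replaces $\delta$ by $\delta/t$. For constant $\eta$, condition (3) therefore asks for no more than the local theorem does, up to a constant. It can ask for much less when $\rho\ll\bar\sigma$.

For small $\eta$, the last assertion of the theorem applies throughout the basin of (1), because $\operatorname{dist}_\Sigma\le\sqrt{\kappa(\Sigma)}\operatorname{dist}$. Our bounds concern the iterate at time $t$, and we do not assert that the Euclidean distance decreases at every step.

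**Idea of the proof.** At batch size (3), the noise in one step can exceed the smallest principal cosine between the iterate and the target. That cosine need not grow. We follow instead the *product* of the $m$ cosines that are still small. Preconditioning multiplies this product by a large constant to the power $m$, while anti-concentration shows that the noise costs at most a fixed constant to the power $m$. Once no cosine is small, a deterministic argument brings the iterate near the target, where a moment generating function bound shows that the noise averages out.

### 3.2 Statistical Optimality

**Corollary 3.2.** *Assume (3) with $\eta=1/2$, and let $t\ge4t_0$ be even. Use $\eta_s=1/2$ for $s<t/2$ and $\eta_{t/2+j}=2/(j+2)$ for $j\ge0$. Let $n_{\rm tot}=2nt$. From any $G_0$, with probability at least $1-\delta$,*

$$\operatorname{dist}(G_t,G_\star)\le\sqrt{\kappa(\Sigma)}\,e^{-t/7}+K\bar\sigma\sqrt{\frac{d_x+\log(1/\delta)}{n_{\rm tot}}}.$$

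The statistical term has no additional factor of $k$, of a condition number, or of a logarithm. Part (a) below, a standard Fano argument, shows that it cannot be improved in general. Part (b) shows that the term $\log n$ in $t_0$ has the right order when $k=1$.

**Proposition 3.3.**

*(a) Fix any $F_\star$, let $\Sigma$ and $\Sigma_e$ be positive multiples of the identity, and let $d_x\ge\max\{2k,K\}$. For every estimator based on $n_{\rm tot}$ samples, there is a $G_\star$ for which, with probability at least $1/2$,*

$$\operatorname{dist}(\widehat G,G_\star)\gtrsim\min\{1,\bar\sigma\sqrt{d_x/n_{\rm tot}}\}.$$

*(b) Let $k=1$, $d_x=d_y=d$, $\Sigma=\Sigma_e=I$, $\|F_\star\|=1$, and $n=Ld$ for a fixed integer $L\ge2$. Let $G_0\perp G_\star$. There is $c_L>0$ such that, for any deterministic step sizes in $(0,1]$, with probability tending to one as $d\to\infty$, we have $\operatorname{dist}(G_t,G_\star)\ge1/2$ for all $t\le c_L\log d$.*

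All proofs are in Appendix B.

## 4 Discussion

In this model, layer-wise preconditioning discovers the representation and then estimates it at the optimal rate, with no spectral initialization, damping or iterate averaging.

We do not know whether the factor $\log 2k$ in $t_0$ is necessary. The same holds for the factor $1/\eta$ in (3), which matters only when $\eta\ll(d_y+\log(t/\delta))/d_x$. Our escape argument uses Gaussian data, and we do not treat tasks that have separate covariates.

## A Extended Background and Related Work

**Linear representation learning.** Collins et al. (2021) analyze alternating minimization and descent for isotropic covariates. Zhang et al. (2024) add the right preconditioner. Zhang et al. (2025), the closest work, add the left one and prove (1). Ding et al. (2026) obtain near-optimal error from a random start with a two-phase gradient method. They allow separate covariates for each task, but assume near-isometric designs and treat the condition number as a constant. Spectral estimators for low-rank models are classical (Izenman, 1975), and their optimal subspace rates are well understood (Cai and Zhang, 2018). Our contribution concerns what the optimizer (2) achieves by itself.

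**Preconditioned matrix factorization.** The left preconditioner in (2) is that of scaled gradient descent (Tong et al., 2021). Jia et al. (2023) prove global convergence from random initialization when the matrix is observed exactly. In matrix sensing, Xu et al. (2023) treat a damped variant from a small random start, with a sample size polynomial in the condition number. Li and Huang (2026) obtain the optimal rank dependence, with spectral initialization and a factor $\kappa^2$. Lee and Stöger (2023) treat randomly initialized alternating least squares in rank one. Sabanayagam and Lucey (2026) study deterministic KFAC flows from aligned initializations. These observation models differ from ours, and our theorem does not subsume these results.

**Noisy power method.** For $\eta=1$, update (2) is a noisy subspace iteration, and our use of tangents follows Hardt and Price (2014). Without oversampling, their analysis needs the relative noise inside the target subspace to be below the initial smallest cosine, about $(kd_x)^{-1/2}$. Here that noise is of order $(1+\rho)\sqrt{k/n}$, so a direct application needs $n\gtrsim(1+\rho^2)k^2d_x$.

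**Techniques.** The affine invariance of KFAC is due to Martens and Grosse (2015). Losing one constant per Gaussian block in an anti-concentration bound is an idea of Barvinok (1999), who used it for quadratic forms. We combine it with the Carbery–Wright inequality. The averaged exponential in Appendix B.4 is a form of the method of mixtures (see Abbasi-Yadkori et al., 2011).

## B Proofs for Section 3

### B.1 Reduction to Principal Angles

Replacing $G$ by $LG$, with $L$ invertible, replaces $\bar G_+$ by $L\bar G_+$. Thus (2) acts on row spaces. It also commutes with the change of variables $x\mapsto\Sigma^{-1/2}x$, $G\mapsto G\Sigma^{1/2}$, $y\mapsto y/\lambda$. For the analysis, we may therefore take

$$x\sim\mathsf N(0,I),\qquad y=AVx+e,\qquad VV^\top=I,\qquad S:=A^\top A\succeq I,\qquad \|\operatorname{Cov}e\|=\rho^2 .$$

Explicitly, $V=J^{-1}G_\star\Sigma^{1/2}$ and $A=F_\star J/\lambda$, where $J=(G_\star\Sigma G_\star^\top)^{1/2}$.

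Let the rows of $U$ be an orthonormal basis of the current row space. Within a step, we rotate the bases so that

$$VU^\top=C=\operatorname{diag}(c_1\ge\dots\ge c_k\ge0),\qquad c_i=\cos\theta_i .$$

Put $\Theta=\operatorname{diag}(\sin\theta_i)$ and $P=I-V^\top V$. If $c_k>0$, the *tangent matrix* $T=(UV^\top)^{-1}UP$ satisfies $U=C(V+T)$ and $TT^\top=\operatorname{diag}(\tan^2\theta_i)$. It does not depend on the basis chosen for the iterate.

The rows of $V-CU$ are orthogonal to those of $U$ and have Gram matrix $\Theta^2$. Enlarging the probability space if necessary, we can write the first batch as

$$Y=(ZC+Z'\Theta)A^\top+\mathcal E.$$

Here $Z=XU^\top$ and $Z'$ are independent standard Gaussian $n\times k$ matrices, and $\mathcal E$ is the label noise. Hence

$$F=AC+\Delta,\qquad \Delta=A\Theta N+E,\qquad \widehat W=AV+\Xi,$$

where

$$N=Z'^\top Z(Z^\top Z)^{-1},\qquad E=\mathcal E^\top Z(Z^\top Z)^{-1},\qquad\Xi=\mathcal E'^\top X'(X'^\top X')^{-1}.$$

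The next row space is that of $\bar U_+=F^\dagger W_\eta$, where $W_\eta=(1-\eta)FU+\eta\widehat W$.

Almost surely $F^\top W_\eta V^\top$ is invertible, so the update and $T_+$ are well defined. Indeed, its determinant is a rational function of Gaussian data, and it suffices to find one point of the support where it is nonzero. Take zero label noise and $X^\top X=I+\frac14(V^\top U+U^\top V)$. Then $F=AC'$ with $C'$ positive diagonal, and $\bar U_+V^\top=(1-\eta)C+\eta C'^{-1}\succ0$.

To avoid any dependence on $\|A\|$, define for a matrix $Q$ with $d_y$ rows

$$Q^\parallel=A^\dagger Q,\qquad Q^\perp=(I-AA^\dagger)Q,\qquad |Q|_A=\max\{\|Q^\parallel\|,\|Q^\perp\|\}\le\|Q\|.$$

Then $|AQ|_A=\|Q\|$, and $Q_1^\top Q_2=Q_1^{\parallel\top}SQ_2^\parallel+Q_1^{\perp\top}Q_2^\perp$.

Fix a small universal constant $a\le1/100$, to be chosen below, and put $\epsilon=a\sqrt\eta$. Let $\mathcal G(\eta)$ be the event that

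$$Z^\top Z/n\text{ and }X'^\top X'/n\text{ have spectra in }[\tfrac12,2],\qquad \|N\|,\|E\|\le\epsilon/2,\qquad\|\Xi\|\le a .$$

On this event, $|\Delta|_A\le\epsilon$. Given $Z$ and $X'$, each of $N,E,\Xi$ is a standard Gaussian matrix multiplied on the right by $(Z^\top Z)^{-1/2}$ or $(X'^\top X')^{-1/2}$, and on the left by a matrix of norm $1$ or $\rho$. By Lemma C.1, $\mathbb P(\mathcal G(\eta))\ge1-\delta'$ whenever

$$n\ge Ka^{-2}(1+\rho^2)\Big(d_x+\frac{d_y+\log(1/\delta')}\eta\Big).\tag{4}$$

### B.2 Escaping from an Arbitrary Initialization

Throughout this subsection we assume (4), and constants $K$ do not depend on $a$. Define

$$\mathcal I=\{i:c_i\ge4\epsilon\},\qquad\mathcal J=\{j:c_j<4\epsilon\},\qquad m=|\mathcal J|.$$

Let $H=(1-\eta)C^2+\eta I$ and $\beta=(1-\eta)CH^{-1}$. Then

$$B:=W_\eta V^\top=AH+(1-\eta)\Delta C+\eta\Xi V^\top,\qquad \tilde B:=BH^{-1}=A+\Delta\beta+\eta\Xi V^\top H^{-1}.$$

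We will use the scalar bounds $H\succeq\eta I$, $\|(1-\eta)CH^{-1/2}\|\le1$ and $\|\beta\|\le\eta^{-1/2}$.

For a diagonal matrix $\Lambda$, call a pair $(F,\tilde B)$ *$\Lambda$-regular* if $|F-A\Lambda|_A\le\epsilon$ and $|\tilde B-A|_A\le1/4$. For such a pair, define

$$M=F^\top\tilde B(S\tilde B^\parallel)^{-1}=F^{\parallel\top}+F^{\perp\top}\tilde B^\perp(\tilde B^\parallel)^{-1}S^{-1},\qquad\text{so that}\qquad\|M-\Lambda\|\le2\epsilon.\tag{5}$$

The actual pair is $C$-regular whenever $|\Delta|_A\le\epsilon$ and $\|\Xi\|\le a$. The first lemma shows that a step amplifies the small singular values of its matrix $M$.

**Lemma B.1.** *On $\mathcal G(\eta)$, we have $c_i^+\ge\sqrt\eta/4$ for $i\in\mathcal I$, and $c_j^+\ge\sigma_j(M)/(19a)$ for $j\in\mathcal J$.*

*Proof.* Put $R=W_\eta P=(1-\eta)(AC+\Delta)UP+\eta\Xi P$. The scalar bounds give

$$|(B-AH)H^{-1/2}|_A\le2\epsilon,\qquad\|H^{-1/2}R^\parallel\|\le1+2a,\qquad\|R^\perp\|\le2\epsilon .$$

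In particular, $H^{-1/2}B^\parallel H^{-1/2}$ is within $2a$ of $I$. Thus $\|(B^\parallel)^{-1}\|\le2/\eta$, and $T^\circ=(B^\parallel)^{-1}R^\parallel$ satisfies $\|H^{1/2}T^\circ\|\le2$.

The matrix $R-BT^\circ=R^\perp-B^\perp T^\circ$ has no parallel part, and its norm is at most $6\epsilon$. Since $F^\top B=MSB^\parallel$,

$$T_+=(F^\top B)^{-1}F^\top R=T^\circ+(B^\parallel)^{-1}S^{-1}M^{-1}F^{\perp\top}(R-BT^\circ).$$

Weyl's inequality now gives, for every $i$,

$$\frac1{c_i^+}\le1+\tan\theta_i^+\le\frac3{\sqrt\eta}+\frac{12a^2}{\sigma_i(M)}.$$

For $i\in\mathcal I$, (5) gives $\sigma_i(M)\ge2\epsilon$, so the right side is at most $4/\sqrt\eta$. For $j\in\mathcal J$, it gives $\sigma_j(M)\le6\epsilon$, so the right side is at most $19a/\sigma_j(M)$. ∎

The next lemma is the main step. It applies even when some $c_j$ are zero.

**Lemma B.2.** *Fix $U$ with $m\ge1$, and let $\mu=1/(4\sqrt n)$. There is an event $\mathcal G'\subseteq\mathcal G(\eta)$ of probability at least $1-3\delta'$ such that, for all $x\ge0$,*

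$$\mathbb P\Big(\mathcal G'\cap\Big\{\prod_{j\in\mathcal J}\sigma_j(M)\le e^{-Km-x}\prod_{j\in\mathcal J}(c_j+\mu)\Big\}\Big)\le e^{-x/64}.$$

*Proof.* Let $g_j=(z_j,z_j')$ consist of the $j$th columns of $Z$ and $Z'$, and let $g=(g_j)_{j\in\mathcal J}$. Condition on the remaining columns, on $\mathcal E$, and on the second batch.

Let $\mathcal K$ be the set of $g$ for which $Z^\top Z/n$ has spectrum in $[\frac12,2]$ and $|\Delta|_A\le\epsilon$. By Markov's inequality, $\mathbb P_g(\mathcal K)\ge1/2$ except with probability $2\delta'$. Define $\mathcal G'=\mathcal G(\eta)\cap\{\mathbb P_g(\mathcal K)\ge1/2\}$. From now on, fix conditioned data with $\|\Xi\|\le a$ and $\mathbb P_g(\mathcal K)\ge1/2$.

*Step 1: a polynomial of bounded degree in each block.* Put $Q=Y^\top Z$ and $B_0=\eta\widehat WV^\top H^{-1}$. Then $F=Q(Z^\top Z)^{-1}$ and $\tilde B=F\beta+B_0$, where $B_0$ does not depend on $g$. By the Schur complement formula,

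$$p(g):=\det(Z^\top Z)^2\det(F^\top\tilde B)=\det\begin{pmatrix}Z^\top Z&-\beta\\ Q^\top Q&Q^\top B_0\end{pmatrix}.$$

The entries of this block matrix have degree at most $4$ in $g$. Setting $g_j=0$ changes each of $Z$ and $Y$ by rank at most one, so it changes the block matrix by rank at most $8$. Expand the determinant in the minors of this difference. Minors of size above $8$ vanish, so $p$ has degree at most $32$ in each $g_j$.

*Step 2: factoring out the learned directions.* Consider a $\Lambda$-regular pair with $\Lambda_{\mathcal I}=C_{\mathcal I}$. By (5), $\|M_{\mathcal{II}}^{-1}\|\le1/(2\epsilon)$, and the off-diagonal blocks of $M$ have norm at most $2\epsilon$. Hence the Schur complement $M^{\rm s}=M_{\mathcal{JJ}}-M_{\mathcal{JI}}M_{\mathcal{II}}^{-1}M_{\mathcal{IJ}}$ satisfies

$$\|M^{\rm s}-\Lambda_{\mathcal J}\|\le4\epsilon.\tag{6}$$

With empty determinants equal to one, we also have

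$$\det(F^\top\tilde B)=w\det M^{\rm s},\qquad w=\det S\,\det C_{\mathcal I}\,\det\tilde B^\parallel\,\det(C_{\mathcal I}^{-1}M_{\mathcal{II}}).\tag{7}$$

The last two matrices in $w$ are within $1/2$ of the identity, so $w>0$.

Suppose two such pairs, possibly with different $\Lambda_{\mathcal J}$, differ by rank at most $r$ in each component. By the formula in (5), their matrices $M$ differ by rank at most $4r$. By Lemma C.3, their values of $w$ are within a factor $3^{5r}$ of each other.

Changing $g$ changes $\Delta=(A\Theta Z'^\top+\mathcal E^\top)Z(Z^\top Z)^{-1}$ by rank at most $4m$, and the same holds for $F$ and $\tilde B$. Moreover, $\det(Z^\top Z)$ varies by a factor at most $4^m$ on $\mathcal K$. This is because its $\mathcal{II}$ block is fixed, and the Schur complement of that block has spectrum in $[n/2,2n]$. Define

$$w_*=\sup_{g\in\mathcal K}\det(Z^\top Z)^2\,w(g).$$

Then

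$$|\det M^{\rm s}|\ge|p(g)|/w_*\qquad\text{for }g\in\mathcal K.\tag{8}$$

*Step 3: a lower bound on $\|p\|_{L^2}$.* Put $\nu=1/(2\sqrt n)$, which is at most $\epsilon$ by (4). Let $\tau$ be the shift $z_j'\mapsto z_j'+\nu z_j$ for all $j\in\mathcal J$. The density of $\tau g$ with respect to $g$ has second moment $(1-2\nu^2)^{-nm/2}\le e^{m/2}$. By Cauchy–Schwarz,

$$\|p\|_{L^2}\ge e^{-m/4}\,\mathbb E|p(\tau g)|.\tag{9}$$

For $s\in\{\pm1\}^{\mathcal J}$, let $sg$ be obtained from $g$ by replacing $z_j$ with $s_jz_j$. It has the same law as $g$. Fix $g\in\mathcal K$, and let $A_j,\Delta_j$ denote the columns of $A,\Delta(g)$. At the point $\tau(sg)$, the columns of $F$ and $\tilde B$ indexed by $\mathcal I$ are unchanged. For $j\in\mathcal J$, the columns are

$$\tilde c_jA_j+s_j\Delta_j\qquad\text{and}\qquad b_j+\beta_js_j\Delta_j ,$$

where $\tilde c_j=c_j+\nu\sin\theta_j\ge c_j+\mu$, and $b_j$ is the $j$th column of $A+\nu A\Theta\beta+\eta\Xi V^\top H^{-1}$.

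Define an auxiliary pair $(F_s,\tilde B_s)$ by replacing these columns with

$$\sqrt\eta A_j+s_j\Delta_j\qquad\text{and}\qquad b_j+\frac{\sqrt\eta\,\beta_j}{\tilde c_j}s_j\Delta_j .$$

The determinant $\det(F^\top\tilde B)$ is a bilinear form $\phi$ in the two $j$th columns. Averaging over $s_j$ with the original columns gives $\tilde c_j\phi(A_j,b_j)+\beta_j\phi(\Delta_j,\Delta_j)$. This equals $\tilde c_j/\sqrt\eta$ times the average with the new columns. Replacing one index at a time, we obtain

$$\operatorname*{avg}_s\,p(\tau(sg))=\det(Z^\top Z)^2\prod_{j\in\mathcal J}\frac{\tilde c_j}{\sqrt\eta}\cdot\operatorname*{avg}_s\det(F_s^\top\tilde B_s).\tag{10}$$

Since $\beta_j\le c_j/\eta$, we have $\sqrt\eta\beta_j/\tilde c_j\le\eta^{-1/2}$, and hence $|\tilde B_s-A|_A\le3a$. Each auxiliary pair is therefore regular with $\Lambda=\operatorname{diag}(C_{\mathcal I},\sqrt\eta I)$. By (6), its Schur complement is within $4a\sqrt\eta$ of $\sqrt\eta I$, so it has a positive determinant of size at least $(\sqrt\eta/2)^m$. By (7), every term on the right of (10) is positive.

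Each auxiliary pair differs by rank at most $5m$ from the actual pair at any point of $\mathcal K$. By Step 2, its factor $w$ satisfies $\det(Z^\top Z)^2w\ge16^{-m}3^{-25m}w_*$. Thus (10) is at least $e^{-Km}w_*\prod_j\tilde c_j$ for every $g\in\mathcal K$. Combining this with (9), sign invariance and $\mathbb P_g(\mathcal K)\ge1/2$ gives

$$\|p\|_{L^2}\ge e^{-Km}w_*\prod_{j\in\mathcal J}(c_j+\mu).\tag{11}$$

*Step 4: conclusion.* By Step 1 and Lemma C.2, $|p(g)|>e^{-Km-x}\|p\|_{L^2}$ except with probability $e^{-x/64}$. On $\mathcal K$, (8) and (11) turn this into a lower bound on $|\det M^{\rm s}|$.

It remains to pass to singular values. On $\mathcal K$, block elimination writes $M=L_1\operatorname{diag}(M_{\mathcal{II}},M^{\rm s})L_2$ with $\|L_1^{-1}\|,\|L_2^{-1}\|\le2$. The singular values of $M_{\mathcal{II}}$ are at least $2\epsilon$, and by (6) those of $M^{\rm s}$ are at most $8\epsilon$. Hence $\prod_{j\in\mathcal J}\sigma_j(M)\ge16^{-m}|\det M^{\rm s}|$, which completes the proof. ∎

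When $m=0$, set $\mathcal G'=\mathcal G(\eta)$.

**Proposition B.3.** *Let $a$ be small enough, and put $\ell=\log(4\sqrt n)$. For every initialization, the probability that $\mathcal G'$ holds and $m\ge1$ at each of the first $s$ steps is at most $\exp(\ell\log(1+k)-s)$.*

*Proof.* Define

$$\Phi=\sum_{j\in\mathcal J}\log\frac{\sqrt\eta}{c_j+\mu}\in[0,m\ell],\qquad\tilde\Phi=\ell\log(1+\Phi/\ell).$$

Suppose $m\ge1$ and $\mathcal G'$ holds. Lemma B.1 gives $\mathcal J_+\subseteq\mathcal J$ and

$$\Phi_+\le\sum_{j\in\mathcal J}\log\frac{19a\sqrt\eta}{\sigma_j(M)}.$$

Here we used that every summand is nonnegative, since $\sigma_j(M)\le6a\sqrt\eta$. By Lemma B.2,

$$\Phi_+\le\Phi+m\big(K+\log(19a)\big)+\xi,$$

where $\xi\ge0$ and $\mathbb E[e^{\xi/128}\mathbf 1_{\mathcal G'}\mid U]\le2$.

Choose $a$ so that $K+\log(19a)\le-512$. By concavity and $1\le1+\Phi/\ell\le2m$,

$$\tilde\Phi_+-\tilde\Phi\le\frac{\Phi_+-\Phi}{1+\Phi/\ell}\le-256+\xi .$$

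Therefore $\mathbb E[e^{\tilde\Phi_+/128}\mathbf 1_{\mathcal G'}\mid U]\le e^{-1}e^{\tilde\Phi/128}$. Iterating this inequality and using $0\le\tilde\Phi\le\ell\log(1+k)$ proves the claim. ∎

### B.3 Entering a Neighborhood of the Target

**Lemma B.4.** *Suppose that, for some $\eta'\in(0,1]$, the event $\mathcal G(\eta')$ holds and $c_k\ge\sqrt{\eta'}/4$. Then a step of any size $\eta\in(0,1]$ gives $\|T_+\|\le\eta^{-1/2}$. If also $\|T\|\le u$ with $8a\le u\le\eta^{-1/2}$, then*

$$\|T_+\|\le\frac{u}{1+\eta(1+u^2)/3}.$$

*Proof.* Put $\tilde F=FC^{-1}$, so that $|\tilde F-A|_A\le4a$. Write $\tilde F=(A+E_0)\tilde F^\parallel$ with $E_0=\tilde F^\perp(\tilde F^\parallel)^{-1}$. Since $A^\top E_0=0$, we have $\|(A+E_0)^\dagger\|\le1$. It follows that $\|\tilde F^\dagger\|\le2$ and

$$\tilde F^\dagger A=(\tilde F^\parallel)^{-1}\big(I-(A+E_0)^\dagger E_0\big).$$

Thus $\Gamma=\tilde F^\dagger(A+\Xi V^\top)-I$ has norm at most $1/4$. From $C\bar U_+=(1-\eta)C^2(V+T)+\eta\tilde F^\dagger\widehat W$, we obtain

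$$T_+=(I+\eta H^{-1}\Gamma)^{-1}\big[(1-\eta)H^{-1}C^2T+\eta H^{-1}\tilde F^\dagger\Xi P\big].$$

With $t_i=\tan\theta_i$, the singular values of $H^{-1}C^2T$ and of $\eta H^{-1}$ are, respectively,

$$\frac{t_i}{1+\eta t_i^2}\le\frac1{2\sqrt\eta}\qquad\text{and}\qquad\frac{\eta(1+t_i^2)}{1+\eta t_i^2}\le1 .$$

Hence $\|T_+\|\le\frac43\big(\frac1{2\sqrt\eta}+2a\big)\le\eta^{-1/2}$.

Both expressions are nondecreasing for $t_i\le\eta^{-1/2}$. With $x=\eta(1+u^2)\le2$, it follows that

$$\|T_+\|\le\frac{(1-\eta)u+2ax}{1-\eta+3x/4}\le u\,\frac{1+x/4}{1+3x/4}\le\frac u{1+x/3}.\qquad∎$$

The cosine hypothesis holds whenever $\|T\|\le\eta'^{-1/2}$, so the lemma can be iterated. Each application multiplies $1+u^{-2}$ by at least $1+2\eta/3$. After $O(1/\eta)$ steps, we therefore have $\|T\|\le8a$. Taking $u=8a$ and $\eta'=1$ shows that this bound then persists on $\mathcal G(1)$, for any step sizes.

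### B.4 Averaging the Noise

**Proposition B.5.** *Let $a$ be small enough, and fix a $k\times k$ matrix $D$ with $\frac12I\preceq D^\top D\preceq S$. Condition on an iterate with $\|T_{t_0}\|\le8a$. With probability at least $1-\delta$, either $\mathcal G(1)$ fails at one of the steps $t_0,\dots,t-1$, or*

$$\|DT_t\|\le16a\|D\|\pi_t+K\rho\,r_t .$$

*Proof.* When the basis $V$ is rotated, we rotate $D$ along with $A$, so that $DT$ is unchanged.

*A weighted recursion.* Consider a step of size $\eta$ on $\mathcal G(1)$. By Appendix B.3, $\|T\|,\|T_+\|\le8a$. Since $\Theta=TT^\dagger\Theta$ and $\|T^\dagger\Theta\|\le1$,

$$FC=A(I-TQ)+EC,\qquad Q=T^\dagger\Theta(\Theta-NC),\qquad\|Q\|\le1 .$$

Put $F_0=FC(I-TQ)^{-1}=A+E_1$. Then $\|E_1\|\le a$, which gives $\|F_0^\dagger\|\le2$ and $\|AF_0^\dagger\|\le2$. Also,

$$(FC)^\dagger=(I-TQ)^{-1}F_0^\dagger=F_0^\dagger+TQ(FC)^\dagger .$$

We have $C^{-1}\bar U_+=(1-\eta)(V+T)+\eta(FC)^\dagger\widehat W$. The identity $\bar U_+V^\top T_+=\bar U_+P$ therefore reads

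$$(1-\eta)(T_+-T)+\eta(FC)^\dagger\Omega=0,\qquad\Omega=(A+\Xi V^\top)T_+-\Xi P .$$

Here

$$F_0^\dagger\Omega=T_++F_0^\dagger(\Xi V^\top-E_1)T_+-F_0^\dagger\Xi P$$

has norm $O(a)$, and hence so does $(FC)^\dagger\Omega$. Substituting and multiplying by $D$ gives

$$DT_+=L\big[(1-\eta)DT+DT\,R+\zeta\big],\tag{12}$$

where

$$L=\big(I+\eta DF_0^\dagger(\Xi V^\top-E_1)D^{-1}\big)^{-1},\qquad R=-\eta Q(FC)^\dagger\Omega,\qquad\zeta=\eta DF_0^\dagger\Xi P .$$

We have $\|DF_0^\dagger\|\le\|AF_0^\dagger\|\le2$ and $\|D^{-1}\|\le\sqrt2$. For small $a$, it follows that $\|L\|\le1+0.05\eta$ and $\|R\|\le0.01\eta$.

Now condition on everything except $\mathcal E'$, and assume the conditions of $\mathcal G(1)$ other than $\|\Xi\|\le a$. For unit vectors $u$ and $v$, the variable $u^\top\zeta v$ is then a centered Gaussian with variance at most $8\eta^2\rho^2/n$.

*An averaged exponential.* The matrices $L$ and $R$ depend on $\zeta$. To handle this dependence, define for $k\times d_x$ matrices

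$$\Psi(Y)=\mathbb E_{u,v}\exp(u^\top Yv),$$

where $u$ and $v$ are independent and uniform on the unit spheres. The function $\Psi$ is convex and invariant under orthogonal maps on either side. Every contraction is a convex combination of orthogonal matrices, so multiplying $Y$ by a contraction on either side cannot increase $\Psi$. Considering caps of radius $1/4$ around the top singular vectors gives

$$9^{-2d_x}e^{\|Y\|/2}\le\Psi(Y)\le e^{\|Y\|}.\tag{13}$$

Put $q=1-0.9\eta$, $q'=1-0.95\eta$, and $\omega=0.01\eta/q'\le1/5$. Then

$$\|L\|\le q/q'\le2,\qquad \|R\|/\omega\le q',\qquad (1-\eta)/(1-\omega)\le q'.$$

For $\gamma>0$, let $\gamma'=\gamma q/q'$. By (12) and convexity, the following holds pointwise on $\mathcal G(1)$:

$$\Psi(\gamma DT_+)\le(1-\omega)\,\Psi\Big(\gamma'\,\frac{(1-\eta)DT+\zeta}{1-\omega}\Big)+\omega\,\Psi(\gamma qDT).$$

The right side no longer involves $L$ or $R$. We drop the restriction $\|\Xi\|\le a$ and integrate over $\mathcal E'$. Since $\gamma'/(1-\omega)\le2.5\gamma$, this gives

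$$\mathbb E\big[\Psi(\gamma DT_+)\mathbf 1_{\mathcal G(1)}\mid T\big]\le e^{25\gamma^2\eta^2\rho^2/n}\,\Psi(\gamma qDT).$$

Iterating backwards from time $t$,

$$\mathbb E\big[\Psi(\gamma DT_t)\mathbf 1_{\{\mathcal G(1)\text{ at all steps}\}}\big]\le\exp\big(8a\gamma\|D\|\pi_t+25\gamma^2\rho^2v_t/n\big).$$

By (13) and Markov's inequality, with probability at least $1-\delta$, either $\mathcal G(1)$ fails at some step or

$$\|DT_t\|\le16a\|D\|\pi_t+\frac{50\gamma\rho^2v_t}n+\frac{4d_x\log9+2\log(1/\delta)}\gamma .$$

Optimizing over $\gamma$, or letting $\gamma\to\infty$ if $\rho^2v_t=0$, proves the claim. ∎

### B.5 Completing the Proof of Theorem 3.1

Fix $a$ small enough for Propositions B.3 and B.5, and take $\delta'=\delta/(12t)$. Then (3) implies (4). Except with probability $\delta/4$, the event $\mathcal G'$ holds at every step before $t_0$, and $\mathcal G(1)$ holds at every later step before $t$.

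By Proposition B.3, except with a further probability $\delta/4$, we reach $m=0$ within $\lceil\ell\log(1+k)+\log(4/\delta)\rceil$ steps. Lemma B.1 gives $c_k\ge\sqrt\eta/4$ one step later. Appendix B.3, with $\eta'=\eta$, then gives $\|T_{t_0}\|\le8a$.

If $\operatorname{dist}_\Sigma(G_0,G_\star)\le1/\sqrt2$, then $\|T_0\|\le1$. In this case Appendix B.3 applies from the start with $\eta'=1$, and only the events $\mathcal G(1)$ are needed. This accounts for the last assertion of the theorem.

It remains to apply Proposition B.5 three times, each with failure probability $\delta/6$.

- **Second bound.** Take $D=I$, and use $\operatorname{dist}_\Sigma(G_t,G_\star)\le\|T_t\|$.
- **Third bound.** Take $D=S^{1/2}$. Some head $F$ satisfies $FG_t\Sigma^{1/2}=\lambda A(V+T_t)$, and its error is $\lambda\|AT_t\|=\lambda\|DT_t\|$.
- **First bound.** Put $D_0=\sigma_{\min}(F_\star)J/\lambda$. Then $D_0^2\preceq S$ and $\|D_0\|\ge1$. Hence $D=((D_0^2+I)/2)^{1/2}$ is admissible, and $\|D\|\le\|D_0\|$. The row space of $G_t$ is that of $G_\star+JT_t\Sigma^{-1/2}$, so

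$$\operatorname{dist}(G_t,G_\star)\le\|JT_t\Sigma^{-1/2}\|\le\frac{\sqrt2\,\lambda\|DT_t\|}{\sigma_{\min}(F_\star)\sqrt{\lambda_{\min}(\Sigma)}}\le\sqrt{\kappa(\Sigma)}\,\pi_t+K\bar\sigma r_t .\qquad∎$$

### B.6 Proofs for Section 3.2

*Proof of Corollary 3.2.* We have $\pi_t\le0.55^{t/4}\le e^{-t/7}$ and $v_{t/2}\le1$. By induction, $v_{t/2+j}\le5/(j+1)$, because

$$\Big(1-\frac{1.8}{j+2}\Big)\frac5{j+1}+\frac4{(j+2)^2}\le\frac5{j+2}.$$

Thus $v_t/n\le20/n_{\rm tot}$, and Theorem 3.1 applies. ∎

*Proof of Proposition 3.3(a).* Rotate $\mathbb R^k$ so that the last column of $F_\star$ has norm $\sigma_{\min}(F_\star)$. Choose a $\frac12$-separated set of $e^{\Omega(d_x)}$ unit vectors $v$ in $\operatorname{span}(e_{k+1},\dots,e_{d_x})$. For $r\le1/2$, let $G_v$ have rows $e_1,\dots,e_{k-1}$ and $\sqrt{1-r^2}\,e_k+rv$.

Distinct $G_v$ are at distance at least $r/3$. The Kullback–Leibler divergence between the corresponding sample laws is at most $2n_{\rm tot}r^2/\bar\sigma^2$. Fano's inequality gives the claim when $r$ is a small multiple of $\min\{1,\bar\sigma\sqrt{d_x/n_{\rm tot}}\}$. ∎

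*Proof of Proposition 3.3(b).* Constants in this proof may depend on $L$. Let $c$ be the current cosine, and put $\xi=F^\top\Xi$. The next iterate is proportional to

$$(1-\eta)\|F\|^2U+\eta(F^\top A)V+\eta\xi .$$

Given $Z$, we have $N\sim\mathsf N(0,\|Z\|^{-2})$ and $E\sim\mathsf N(0,\|Z\|^{-2}I)$. Given $F$ and $X'$, we have $\xi\sim\mathsf N(0,\|F\|^2(X'^\top X')^{-1})$. By Lemma C.1 and Gaussian tail bounds, with probability $1-e^{-\Omega(\sqrt d)}$,

$$\|F\|\asymp1,\qquad\|\xi\|\asymp1,\qquad|F^\top A|\le c+d^{-1/4},\qquad|\xi U^\top|,|\xi V^\top|\le d^{-1/4}.$$

While $c\le d^{-1/8}$, the displayed vector therefore has norm $\Omega(1)$, and its component along $V$ is $O(c+d^{-1/4})$. So $c+d^{-1/4}$ grows by at most a constant factor per step. Starting from $c=0$, it takes $\Omega(\log d)$ steps for $c$ to exceed $d^{-1/8}$. A union bound over these steps completes the proof. ∎

## C Auxiliary Results

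**Lemma C.1** (Davidson and Szarek, 2001). *Let $Q$ be a $p\times q$ standard Gaussian matrix with $p\ge q$. With probability at least $1-2e^{-x^2/2}$, all its singular values lie in $[\sqrt p-\sqrt q-x,\ \sqrt p+\sqrt q+x]$.*

We also use Carbery and Wright (2001, Theorem 8) in the following form. If $f$ is a nonzero polynomial of degree at most $q$, and $g$ is a standard Gaussian vector of any dimension, then

$$\mathbb P\big(|f(g)|\le u\,\mathbb E|f(g)|\big)\le Kq\,u^{1/q}\qquad\text{for all }u>0.$$

**Lemma C.2.** *Let $g_1,\dots,g_m$ be independent standard Gaussian vectors, and let $p$ be a nonzero polynomial of degree at most $32$ in each $g_j$. Then, for all $x\ge0$,*

$$\mathbb P\big(|p|\le e^{-Km-x}\|p\|_{L^2}\big)\le e^{-x/64}.$$

*Proof.* Put $Q_j=\mathbb E[p^2\mid g_1,\dots,g_j]$, which is positive almost surely. Given the earlier blocks, $Q_j$ is a nonnegative polynomial in $g_j$ of degree at most $64$, with mean $Q_{j-1}$. Integrating the Carbery–Wright bound gives

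$$\mathbb E\big[(Q_{j-1}/Q_j)^{1/128}\mid g_1,\dots,g_{j-1}\big]\le K.$$

The product of these ratios telescopes, so $\mathbb E(\|p\|_{L^2}/|p|)^{1/64}\le K^m$. Markov's inequality finishes the proof. ∎

**Lemma C.3.** *Let $Q,Q'$ be real square matrices within $1/2$ of the identity, with $\operatorname{rank}(Q-Q')\le r$. Then both determinants are positive, and $\det Q\le3^r\det Q'$.*

*Proof.* The segment from either matrix to $I$ consists of invertible matrices, which gives positivity. The matrix $QQ'^{-1}$ has at most $r$ eigenvalues different from one, and each has modulus at most $\|Q\|\|Q'^{-1}\|\le3$. ∎
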